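\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\sX}{\mathsf X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathscr P}
\newcommand{\cJ}{\mathscr J}
\newcommand{\ps}[1]{\langle #1 \rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Large Deviations of the Constant Step Stochastic Douglas-Rachford Algorithm for Light-Tailed Nonsmooth Convex Problems with Random Constraints}
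\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a small constant step $\gamma$, the stochastic Douglas-Rachford algorithm is meant to stay near the minimizers of a sum of two convex expectations. We determine the exact exponential order of the probability of finding it elsewhere. We work in a Euclidean space. The first random function is finite valued, and the second is a finite valued function plus the indicator of a random closed convex set. The sets have a common point, and the local Lipschitz constants of the finite parts have exponential moments of all orders. No smoothness, no regularity of the sets and no nondegeneracy of the noise is required. We prove a large deviation principle at speed $1/\gamma$ on finite horizons. We also prove one in the long run if the objective is coercive and the samples distinguish its minimizers. The rate function is the least entropy needed to steer a subgradient flow by reweighting the samples, when projections onto the constraint sets are free of charge. For uniformly Lipschitz functions without constraints, we give a nonasymptotic finite horizon version with a dimension-free error of optimal order $\sqrt\gamma$. The results are applied to the overlapping group lasso.
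\end{abstract}

\section{Introduction}

Estimation problems in signal processing and machine learning often take the form
\begin{equation}
\label{eq:pb}
\min_{x\in\sX} F(x)+G(x),\qquad F(x)=\bE f(x,\xi),\quad G(x)=\bE g(x,\xi).
\end{equation}
Here $\sX$ is a Euclidean space, $\xi$ is a random variable with law $\mu$ on a measurable space $\Xi$, and $f(\cdot,s)$, $g(\cdot,s)$ are convex, lower semicontinuous (l.s.c.) and proper. Given i.i.d.\ copies $(\xi_n)$ of $\xi$, Salim, Bianchi and Hachem~\cite{sbh} studied the Douglas-Rachford iteration~\cite{lm} applied to the current sample, with a constant step $\gamma>0$:
\begin{align}
y_{n+1}&=\prox_{\gamma f(\cdot,\xi_{n+1})}(x_n)\nonumber\\
z_{n+1}&=\prox_{\gamma g(\cdot,\xi_{n+1})}(2y_{n+1}-x_n)\nonumber\\
x_{n+1}&=x_n+z_{n+1}-y_{n+1}.\label{eq:sdr}
\end{align}
Let $\cZ=\arg\min(F+G)$. They showed that
\begin{equation}
\label{eq:freq}
\mathsf p_\gamma(\varepsilon)=\limsup_{n\to\infty}\frac1{n+1}\sum_{k=0}^n\bP\big(d(x_k,\cZ)>\varepsilon\big)
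\end{equation}
tends to zero with $\gamma$. Their assumptions include a Lipschitz gradient for $f(\cdot,s)$, the linear regularity of the domains of the $g(\cdot,s)$, and the coercivity of $F+G$. To choose $\gamma$, one would like to know how rare the excursions away from $\cZ$ are, how they occur, and how long the algorithm runs before the first one.

These are questions of large deviations in the sense of Freidlin and Wentzell~\cite{fw}. That theory was developed for stochastic approximation with a fixed constraint set in~\cite{dk}, and for the long run law of stochastic gradient descent on smooth objectives in~\cite{aimm}. It relies on a continuous dependence of the law of the increments on the state, away from the boundary of a fixed set. For~\eqref{eq:sdr}, this law can jump at any kink of a sampled function. Moreover, a sampled constraint can move the iterate by a distance of order one in a single step. For processes with discontinuous statistics, a general upper bound is available~\cite{dew}, but it need not be tight. Exact rate functions are known in particular geometries, such as two half-spaces~\cite[Ch.~7]{de} or certain queueing networks~\cite{ad}, and for diffusions with a deterministic maximal monotone drift~\cite{rxz}.

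In the literature on constant step proximal methods, \cite{hls} proves convergence in law for fixed $\gamma$ when an invariant measure exists. The recent paper~\cite{cc} gives high probability bounds on the last iterate for Lipschitz losses on a fixed set. They are optimal in the worst case up to dimension dependent factors, but do not identify the exponent of a given problem. Random constraints are usually analyzed under linear regularity~\cite{b16,pn,sbh}, and we know of no large deviation principle for them.

In this paper we prove such a principle for~\eqref{eq:sdr}. We assume that $f$ is finite valued, that $g$ is a finite valued function plus a random constraint, that the constraints are compatible, and that the local Lipschitz constants of the finite parts have all exponential moments. The kinks and the constraint sets are otherwise arbitrary. The long run statement also requires coercivity, and its lower bound requires a condition that holds in particular when the minimizer is unique. The rate function is built from two mechanisms. The samples may follow a wrong law for a time of order $1/\gamma$, at a price given by the relative entropy. A few well placed samples may also project the iterate onto constraint sets, at no price. For uniformly Lipschitz functions without constraints, we further obtain a nonasymptotic formula for whole trajectories, whose error does not depend on the dimension.

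Our upper bound follows the Hamilton-Jacobi approach to large deviations~\cite{fk} and uses the inf-convolutions of viscosity theory~\cite{cil}. The new point is that convexity, applied sample by sample, can replace both the continuity of the Hamiltonian and the regularity of the constraints. The nonasymptotic formula starts from the entropy representation of~\cite{de}.

Notations are collected in Section~\ref{sec:not}. The theorems are stated and discussed in Section~\ref{sec:th} and proved in Section~\ref{sec:proof}. Section~\ref{sec:app} uses them to measure the effect of sampling a structured regularizer.

\section{Notations}
\label{sec:not}

We write $B_R$ for the closed ball of radius $R$ centered at $0$, $d(x,A)$ for the distance to a set $A$, and $\iota_A$ for the function equal to $0$ on $A$ and $+\infty$ elsewhere. Throughout the paper,
\[
g(x,s)=r(x,s)+\iota_{D(s)}(x),\qquad h=f+g,
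\]
where $f(\cdot,s),r(\cdot,s):\sX\to\bR$ are convex and $D(s)$ is nonempty, closed and convex. For each $x$, the functions $f(x,\cdot)$ and $r(x,\cdot)$ are integrable and $d(x,D(\cdot))$ is measurable. The projection onto $D(s)$ is $\Pi_s$. For $R\ge0$, $M_R(s)$ is the largest norm of a subgradient of $f(\cdot,s)$ or $r(\cdot,s)$ at a point of $B_R$.

The recursion~\eqref{eq:sdr} is written $x_{n+1}=T_{\gamma,\xi_{n+1}}x_n$. The maps $T_{\gamma,s}$ are nonexpansive~\cite{lm}. The iterates are denoted $x_n^\gamma$, or $x_n^{\gamma,a}$ if $x_0=a$. The initial point is always independent of $(\xi_n)$.

Let $\cN$ be the set of probability measures on $\Xi$ with a bounded density with respect to $\mu$. For $\nu\in\cN$, set
\[
K(\nu)=\int\log\frac{d\nu}{d\mu}\,d\nu,\qquad H_\nu(x)=\int h(x,s)\,\nu(ds),\qquad D_\nu=\{x: x\in D(s)\ \ \nu\text{-a.s.}\}.
\]
Thus $H_\mu=F+G$. We put $\cD=D_\mu$. The set $D_\nu$ is closed and convex, and by separability $D_\nu\subset D(s)$ for $\nu$-almost every $s$. We shall often use the entropy inequality
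\begin{equation}
\label{eq:ent}
\int\psi\,d\nu\le K(\nu)+\log\int e^{\psi}\,d\mu .
\end{equation}

Equip $C(\sX,\sX)$ with the topology of uniform convergence on compact sets. Let $\cP$ be the support of the law of the random map $\Pi_\xi$. Let $\cJ$ be the closure of the set of finite compositions of elements of $\cP$, the identity included. If $D(\xi)$ takes finitely many values, each with positive probability, then $\cP$ consists of the corresponding projections.

\section{Main large deviation theorems}
\label{sec:th}

We use four assumptions.

\begin{assumption}
\label{a:feas}
The set $\cD$ is not empty.
\end{assumption}

\begin{assumption}
\label{a:mom}
$\int e^{\lambda M_R}\,d\mu<\infty$ for all $\lambda,R>0$.
\end{assumption}

\begin{assumption}
\label{a:coer}
$F(x)+G(x)\to+\infty$ as $\|x\|\to\infty$.
\end{assumption}

\begin{assumption}
\label{a:id}
If $q,q'\in\cZ$ and $h(q,s)=h(q',s)$ for $\mu$-almost every $s$, then $q=q'$.
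\end{assumption}

Under Assumptions~\ref{a:feas} and~\ref{a:mom}, $H_\nu$ is the sum of a finite convex function and $\iota_{D_\nu}$. Hence, for $p\in D_\nu$, the differential inclusion
\[
\dot p(t)\in-\partial H_\nu(p(t)),\qquad p(0)=p,
\]
has a unique Lipschitz solution~\cite[Th.~3.1]{bre}. We denote it $t\mapsto\Phi^\nu_tp$.

\begin{definition}
A \emph{scenario} is a finite sequence of moves, each starting where the previous one ends. There are two kinds of moves.
\begin{itemize}
\item A \emph{jump} takes $p$ to $Jp$, where $J\in\cJ$. It has duration $0$ and cost $0$.
\item A \emph{flow} takes $p$ to $\Phi_\tau^\nu p$, where $\tau>0$ and $\nu\in\cN$ is such that $p\in D_\nu$. It has duration $\tau$ and cost $\tau K(\nu)$.
\end{itemize}
Durations and costs add up. We define $I_t(a,\cdot)$ and $V$ as the l.s.c.\ envelopes of
\begin{align*}
y&\mapsto\inf\{\text{cost of a scenario of duration $t$ from $a$ to $y$}\},\\
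y&\mapsto\inf\{\text{cost of a scenario of any duration from a point of $\cZ$ to $y$}\},
\end{align*}
respectively, with $\inf\emptyset=+\infty$.
\end{definition}

\begin{theorem}
\label{th:main}
Let Assumptions~\ref{a:feas} and~\ref{a:mom} hold, and let $A\subset\sX$ be a Borel set.
\begin{enumerate}[(a)]
\item Let $a\in\sX$, and let $\gamma n_\gamma\to t>0$ as $\gamma\to0$. Then $I_t(a,\cdot)$ has compact sublevel sets, and
\[
-\inf_{\inter A}I_t(a,\cdot)\le\liminf_{\gamma\to0}\gamma\log\bP(x^{\gamma,a}_{n_\gamma}\in A)\le\limsup_{\gamma\to0}\gamma\log\bP(x^{\gamma,a}_{n_\gamma}\in A)\le-\inf_{\cl A}I_t(a,\cdot).
\]
\item If Assumption~\ref{a:coer} also holds, then $V$ has compact sublevel sets and vanishes exactly on $\cZ$. For arbitrary initial laws, which may depend on $\gamma$,
\[
\limsup_{\gamma\to0}\ \gamma\log\ \limsup_{n\to\infty}\bP(x_n^\gamma\in A)\le-\inf_{\cl A}V .
\]
If Assumption~\ref{a:id} holds as well, then
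\[
\liminf_{\gamma\to0}\ \gamma\log\ \liminf_{n\to\infty}\bP(x_n^\gamma\in A)\ge-\inf_{\inter A}V .
\]
\item Under Assumptions~\ref{a:feas}--\ref{a:id}, let $a\in\cZ$, $v>0$ and $\tau_A=\inf\{n:x_n^{\gamma,a}\in A\}$. As $\gamma\to0$, the probability $\bP(\tau_A\le e^{v/\gamma})$ tends to $0$ if $v<\inf_{\cl A}V$, and to $1$ if $v>\inf_{\inter A}V$.
\end{enumerate}
\end{theorem}

Part (b) applies in particular to any family of invariant measures of the algorithm. It also gives the exponent of~\eqref{eq:freq}. Indeed, the function $v(\varepsilon)=\inf\{V(x):d(x,\cZ)>\varepsilon\}$ is nondecreasing. Under the four assumptions it takes values in $(0,+\infty]$, and at each of its continuity points, hence for all but countably many $\varepsilon>0$,
\[
\gamma\log\mathsf p_\gamma(\varepsilon)\xrightarrow[\gamma\to0]{}-v(\varepsilon).
\]

Without constraints, the only jump is the identity, and a scenario traces a continuous path $p(\cdot)$. The next result then holds for every $\gamma$.

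\begin{theorem}
\label{th:quant}
Assume that $D(s)=\sX$ and that $f(\cdot,s)$, $g(\cdot,s)$ are $M$-Lipschitz for all $s$. Let $a\in\sX$, $\gamma>0$, $n\ge1$ and $t=n\gamma$. Let $\varphi:\sX^n\to\bR$ be $L$-Lipschitz for the norm $\max_k\|x_k\|$. Then
\[
\Big|\,\gamma\log\bE\, e^{\varphi(x_1^{\gamma,a},\dots,x_n^{\gamma,a})/\gamma}-\sup\big\{\varphi(p(\gamma),\dots,p(n\gamma))-\text{cost}\big\}\Big|\le13\,LM\sqrt{\gamma t},
\]
where the supremum is over the scenarios of duration $t$ from $a$. The constant $13$ cannot be replaced by a constant smaller than $1$ that is valid in all dimensions.
\end{theorem}

We now comment on the assumptions and on the rate function.

Assumption~\ref{a:mom} is stronger than the moment conditions of~\cite{sbh}. Some light tail condition is needed for exponential estimates: for $f(x,s)=x^2/2+sx$ and $g=0$, one sample of size $1/\gamma$ causes a deviation of order one. Assumption~\ref{a:id} holds when the minimizer is unique, and it cannot simply be dropped. For $f=0$ and $g=\iota_{[0,1]}$, $V$ vanishes on $[0,1]$, while an iterate started there never moves.

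The rate functions depend on $f$ and $g$ only through their sum. They are therefore shared by the stochastic proximal point algorithm applied to $h$, which is~\eqref{eq:sdr} for the pair $(0,h)$.

Jumps do affect the exponent, as the following example shows. Take $\sX=\bR^2$, $r=0$ and $f(x,\xi)=\ps{\zeta,x}$ with $\zeta$ standard Gaussian. Independently of $\zeta$, let $D(\xi)$ be one of two lines $\Delta_1,\Delta_2$ through $0$, with probabilities $\pi_1\ge\pi_2>0$. Let $\alpha\in(0,\pi/2)$ be their angle and $c_i=\sqrt{2\log(1/\pi_i)}$. Then
\[
V(x)=c_1\|x\|\ \text{ on }\Delta_1,\qquad V(x)=\min\Big(c_2,\frac{c_1}{\cos\alpha}\Big)\|x\|\ \text{ on }\Delta_2,\qquad V=+\infty\ \text{ elsewhere.}
\]
Indeed, a nonconstant flow runs on some $\Delta_i$ and uses a law $\nu$ carried by $\{D=\Delta_i\}$. If its speed is $w$, then $K(\nu)\ge\log(1/\pi_i)+w^2/2\ge c_iw$, and truncated Gaussian shifts come arbitrarily close to equality. The displayed function does not increase under the two projections, so it is a lower bound for $V$. The bound is approached by a single flow, followed if needed by a projection. When $\pi_2$ is small, the cheapest way to a point of $\Delta_2$ is thus to drift along $\Delta_1$ and to be projected at the last moment.

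\section{Proof of the large deviation theorems}
\label{sec:proof}

After preliminaries on one iteration and on scenarios, we establish the behavior on a finite horizon, then two stability estimates, and then combine them. Theorem~\ref{th:quant} is proved last.

Assumptions~\ref{a:feas} and~\ref{a:mom} are in force. We translate $\sX$ so that $0\in\cD$, and subtract $f(0,s)$ and $r(0,s)$ so that $f(0,s)=g(0,s)=0$. This changes neither the algorithm nor the flows. The elements of $\cJ$ are nonexpansive and fix $\cD$ pointwise. Hence $\cJ$ is compact, by the Arzel\`a-Ascoli theorem, and stable under composition. After removing a null set, $\Pi_s\in\cP$ and $\cD\subset D(s)$ for every $s$.

\subsection{One iteration}

\begin{lemma}
\label{l:step}
Fix $s\in\Xi$ and a sequence $\gamma_j\to0$, and write $T_j=T_{\gamma_j,s}$.
\begin{enumerate}[(a)]
\item $\|T_{\gamma,s}x-\Pi_sx\|\le4\gamma M_R(s)$ for $x\in B_R$, and $\|T_{\gamma,s}x\|\le\|x\|+4\gamma M_0(s)$ for all $x$.
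\item If $x_j\to x\in D(s)$ and $p_j\to p\in D(s)$, then
\[
\limsup_j\frac{\|T_jx_j-\Pi_sp_j\|^2-\|x_j-p_j\|^2}{2\gamma_j}\le h(p,s)-h(x,s).
\]
\item If $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to e$, then for every $\rho>0$,
\[
\liminf_j\frac{\|x_j\|-\|T_jx_j\|}{\gamma_j}\ge\frac{h(\rho e,s)}\rho .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We omit $s$. Let $y,z$ be the two proximal points computed from $x$, and $u=(x-y)/\gamma\in\partial f(y)$. Then $z=\prox_{\gamma g}(x-2\gamma u)$ and $Tx=z+\gamma u$.

(a) Let $x\in B_R$. Monotonicity of $\partial f$ between $x$ and $y$ gives $\|u\|\le M_R$. Also $\Pi x\in B_R$, and $\Pi x=\prox_{\gamma g}(x+\gamma v_0)$ for $v_0\in\partial r(\Pi x)$. So $\|z-\Pi x\|\le3\gamma M_R$, which gives the first bound. The second follows from the first at $x=0$ and the nonexpansiveness of $T$.

(b) Since $r$ is finite, $z=\Pi(x-2\gamma u-\gamma v)$ for some $v\in\partial r(z)$. Firm nonexpansiveness of $\Pi$ gives, for any $p$,
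\[
2\|z-\Pi p\|^2\le2\ps{z-\Pi p,\,x-p-\gamma(2u+v)}\le\|z-\Pi p\|^2+\|x-p\|^2-2\gamma\ps{2u+v,z-\Pi p}.
\]
Using $Tx=z+\gamma u$ and then the subgradient inequalities, we get
\begin{align*}
\frac{\|Tx-\Pi p\|^2-\|x-p\|^2}{2\gamma}&\le\ps{u+v,\Pi p-z}+\frac\gamma2\|u\|^2\\
&\le h(\Pi p)-f(y)-r(z)+\|u\|\,\|y-z\|+\frac\gamma2\|u\|^2 .
\end{align*}
Along the given sequences, $u_j$ is bounded, $y_j\to x$, $z_j\to\Pi x=x$ and $\Pi p_j\to p$. The claim follows from the continuity of $f$ and $r$.

(c) We use a variant of the standard inequality~\cite[Lemma~4]{rly}. Put $w=y-z=x-Tx$, so that $w/\gamma-u\in\partial g(z)$. Choose a unit vector $c$ with $\ps{u,c}=\|u\|$. Add the inequalities $f(y)-f(c)\le\ps{u,y-c}$ and $g(z)\le\ps{w/\gamma-u,z}$ to get $f(y)+g(z)+\|u\|\le M_1+\ps{w,Tx}/\gamma$. Since
\[
2\ps{w,Tx}+\|w\|^2=\|x\|^2-\|Tx\|^2\le2\|x\|(\|x\|-\|Tx\|),
\]
we obtain
\begin{equation}
\label{eq:inf}
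f(y)+g(z)+\|u\|+\frac{\|w\|^2}{2\gamma}\le M_1+\|x\|\,\frac{\|x\|-\|Tx\|}\gamma .
\end{equation}
We may assume that $(\|x_j\|-\|T_jx_j\|)/\gamma_j$ has a finite limit $\theta$. The points $y_j,z_j$ are $O(\|x_j\|)$, and $f,g\ge-M_0\|\cdot\|$. So~\eqref{eq:inf} gives $\|u_j\|=O(\|x_j\|)$ and $\|w_j\|^2=O(\gamma_j\|x_j\|)$. Consequently $y_j/\|x_j\|\to e$ and $z_j/\|x_j\|\to e$. By convexity, $f(y_j)/\|x_j\|\ge f(\rho y_j/\|x_j\|)/\rho$ once $\|x_j\|\ge\rho$, and likewise for $g$ at $z_j$. Dividing~\eqref{eq:inf} by $\|x_j\|$ and using lower semicontinuity, we find $\theta\ge h(\rho e)/\rho$.
\end{proof}

\subsection{Scenarios and their value function}

By~\cite[Th.~3.1]{bre}, the maps $\Phi_t^\nu$ are nonexpansive, and the speed of $t\mapsto\Phi^\nu_tp$ never exceeds the least norm of an element of $\partial H_\nu(p)$. For $p\in D_\nu\cap B_R$, by~\eqref{eq:ent}, this speed is at most
\begin{equation}
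\label{eq:speed}
2\int M_R\,d\nu\le K(\nu)+C_R,\qquad C_R=\log\int e^{2M_R}\,d\mu .
\end{equation}
Along a flow, the subgradient inequality reads
\begin{equation}
\label{eq:evi}
\ps{\dot p(t),p(t)-q}\le H_\nu(q)-H_\nu(p(t))\qquad\text{for almost every $t$ and all $q$.}
\end{equation}

\begin{lemma}
\label{l:scen}
\begin{enumerate}[(a)]
\item For $\nu\in\cN$ and $x\in\sX$, some $J\in\cJ$ fixes $D_\nu$ pointwise and satisfies $Jx\in D_\nu$.
\item A scenario from $x$ to $y$ with duration $t$ and cost $c$ stays in $B_R$, where $R=\|x\|+c+C_0t$.
\item Given such a scenario, $x'\in\sX$ and $\beta>0$, there is a scenario from $x'$ with duration $\beta t$ and cost $\beta c$ that ends within $\|x-x'\|+|\beta-1|(c+C_Rt)$ of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Minimize $\|Jx\|$ over the nonempty compact set of those $J\in\cJ$ that fix $D_\nu$ pointwise. If $J$ is a minimizer, then $\Pi_sJ$ belongs to this set for $\nu$-almost every $s$. Since $0\in D(s)$, we have $\|\Pi_sJx\|<\|Jx\|$ unless $Jx\in D(s)$. Hence $Jx\in D_\nu$.

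(b) Jumps do not increase the norm, and $\|\Phi_\tau^\nu p\|\le\|p\|+\|\Phi_\tau^\nu0\|\le\|p\|+\tau(K(\nu)+C_0)$.

(c) Copy each jump, which does not increase the distance between the two scenarios. Suppose that the given scenario makes a flow $(\nu,\tau)$ from $p\in D_\nu$ while the new one is at $p'$. Apply the jump $J$ given by (a) for $p'$, so that $\|Jp'-p\|\le\|p'-p\|$. Then make the flow $(\nu,\beta\tau)$. By~\eqref{eq:speed}, the distance increases by at most $|\beta-1|\tau(K(\nu)+C_R)$.
\end{proof}

In the proof of Theorem~\ref{th:main}, $\varphi:\sX\to\bR$ denotes an $L$-Lipschitz function with $|\varphi|\le b$, where $b>0$. For $t\ge0$, put
\[
Q(t,x)=\sup\{\varphi(\text{endpoint})-\text{cost}\}=\sup_y\,\{\varphi(y)-I_t(x,y)\},
\]
where the first supremum is over the scenarios of duration $t$ from $x$. One can always jump into $\cD$ and then flow with $\nu=\mu$ at no cost. So $|Q|\le b$, and only scenarios of cost at most $2b$ matter. By Lemma~\ref{l:scen}(c), $Q(t,\cdot)$ is $L$-Lipschitz and $Q$ is continuous on $(0,\infty)\times\sX$.

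Call a function $W:[0,\infty)\times\sX\to\bR$ \emph{excessive} if
\[
W(t,Jx)\le W(t,x)\quad\text{and}\quad W(t-\sigma,\Phi^\nu_\sigma p)\le W(t,p)+\sigma K(\nu)
\]
for all $x\in\sX$, $J\in\cJ$, $\nu\in\cN$, $p\in D_\nu$ and $0\le\sigma\le t$. Concatenation of scenarios shows that $Q$ is excessive. The following lemma is the key to the upper bound.

\begin{lemma}
\label{l:key}
Let $W$ be excessive, $t\ge0$, $x\in\sX$ and $\varepsilon>0$. Suppose that
\[
(\tau,p)\mapsto W(\tau,p)+\frac{\|x-p\|^2+(t-\tau)^2}{2\varepsilon}
\]
attains its minimum at a point $(\tau,p)$ with $\tau>0$. Then $p\in D(s)$ whenever $x\in D(s)$, and
\[
\int_{\{s:\,x\in D(s)\}}e^{(h(p,s)-h(x,s))/\varepsilon}\,\mu(ds)\le e^{(t-\tau)/\varepsilon}.
\]
\end{lemma}

\begin{proof}
If $x\in D(s)$ and $p\notin D(s)$, then $\|x-\Pi_sp\|<\|x-p\|$ and $W(\tau,\Pi_sp)\le W(\tau,p)$. This contradicts minimality.

Let $Z_k$ be the integral above restricted to the set where $h(p,s)-h(x,s)\le k$. If $Z_k>0$, let $\nu\in\cN$ have as density the restricted integrand divided by $Z_k$. Then $x,p\in D_\nu$, and
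\[
K(\nu)=\frac{H_\nu(p)-H_\nu(x)}\varepsilon-\log Z_k .
\]
Since $H_\nu$ is continuous on $D_\nu$, \eqref{eq:evi} gives
\[
\|x-\Phi_\sigma^\nu p\|^2-\|x-p\|^2\le2\sigma(H_\nu(x)-H_\nu(p))+o(\sigma).
\]
Compare $(\tau,p)$ with $(\tau-\sigma,\Phi^\nu_\sigma p)$, use that $W$ is excessive, divide by $\sigma$ and let $\sigma\to0$. This yields
\[
0\le K(\nu)+\frac{H_\nu(x)-H_\nu(p)}\varepsilon+\frac{t-\tau}\varepsilon=\frac{t-\tau}\varepsilon-\log Z_k .
\]
Now let $k\to\infty$.
\end{proof}

\subsection{Behavior on a finite horizon}

Put $U_\gamma(n,a)=\gamma\log\bE\exp(\varphi(x_n^{\gamma,a})/\gamma)$. By nonexpansiveness, $U_\gamma(n,\cdot)$ is $L$-Lipschitz.

\begin{proposition}
\label{p:lap}
If $\gamma n_\gamma\to t_\star\ge0$, then $\limsup_{\gamma\to0}U_\gamma(n_\gamma,a)\le Q(t_\star,a)$. If $t_\star>0$, then $U_\gamma(n_\gamma,\cdot)\to Q(t_\star,\cdot)$ uniformly on bounded sets.
\end{proposition}

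\begin{proof}
By the Lipschitz property it suffices to treat a fixed $a$. We write $n=n_\gamma$ and $x_k=x_k^{\gamma,a}$.

\emph{Step 1: a test function.} By Lemma~\ref{l:step}(a), $\|x_k\|\le\|a\|+4\gamma\sum_{i\le n}M_0(\xi_i)$ for $k\le n$. Chernoff's bound therefore provides $R$ such that, for small $\gamma$, the event $E=\{x_0,\dots,x_n\in B_R\}$ satisfies $\bP(E^c)\le e^{-2b/\gamma}$.

The function $Q$ may be discontinuous at $t=0$. For $N>0$, we replace it by
\[
Q^N(t,x)=\sup_{0\le\sigma\le t}\{Q(\sigma,x)-N(t-\sigma)\}.
\]
This function is excessive, bounded by $b$ in absolute value, and $L$-Lipschitz in $x$. It is l.s.c., because $Q^N(t,x)+Nt$ is nondecreasing and left continuous in $t$. It converges pointwise to $Q$ as $N\to\infty$. For $\varepsilon>0$ and $t\ge0$, define
\begin{equation}
\label{eq:psi}
\Psi_0(t,x)=\min_{\tau\ge0,\ p\in\sX}\Big\{Q^N(\tau,p)+\frac{\|x-p\|^2+(t-\tau)^2}{2\varepsilon}\Big\}.
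\end{equation}
Every minimizer satisfies $\|x-p\|\le\varrho$ and $|t-\tau|\le\varrho$, where $\varrho=2\sqrt{b\varepsilon}$. The function $\Psi_0$ is upper semicontinuous, $L$-Lipschitz in $x$, and at most $Q^N$. The competitor $(\tau,\Pi_sp)$ shows that $\Psi_0(t,\Pi_sx)\le\Psi_0(t,x)$. Finally, $Q^N(\tau,p)\ge Q(0,p)-N\tau$, so
\begin{equation}
\label{eq:end}
Q(0,x)\le\Psi_0(t,x)+(L+3N)\varrho\qquad\text{for }t\le2\varrho .
\end{equation}
Given $\eta>0$, choose $\delta\in(0,\eta)$ so small that
\begin{equation}
\label{eq:delta}
1+e^{\varrho/\varepsilon}\int e^{2\varrho M_{R+\varrho}/\varepsilon}\,(e^{4\delta M_0}-1)\,d\mu<e^\eta ,
\end{equation}
and set $\Psi(t,x)=\Psi_0(t,x)+\delta\|x\|$.

\emph{Step 2: a one step inequality.} We claim that for all small $\gamma$,
\begin{equation}
\label{eq:super}
\int\exp\Big(\frac{\Psi(t-\gamma,T_{\gamma,s}x)-\Psi(t,x)}\gamma\Big)\mu(ds)\le e^\eta\qquad\text{for } 2\varrho\le t\le t_\star+1,\ x\in B_R .
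\end{equation}
Otherwise the inequality fails along some $(\gamma_j,t_j,x_j)$ with $\gamma_j\to0$ and $\gamma_j\le\min(1,\varrho)$. Let $(\tau_j,p_j)$ be a minimizer in~\eqref{eq:psi} for $(t_j,x_j)$. After extraction, $(t_j,x_j,\tau_j,p_j)\to(t,x,\tau,p)$. By the semicontinuity of $Q^N$ and $\Psi_0$, the pair $(\tau,p)$ is a minimizer for $(t,x)$. Since $\tau\ge\varrho>0$, Lemma~\ref{l:key} applies to it.

Let $Y_j(s)$ be the quotient inside the exponential in~\eqref{eq:super}. Lemma~\ref{l:step}(a) and the properties of $\Psi_0$ give
\[
\Psi_0(t_j-\gamma_j,T_{\gamma_j,s}x_j)\le\Psi_0(t_j-\gamma_j,x_j)+4L\gamma_jM_R(s).
\]
The competitor $(\tau_j,p_j)$ gives $\Psi_0(t_j-\gamma_j,x_j)\le\Psi_0(t_j,x_j)+\gamma_j(\varrho+1)/\varepsilon$. Thus
\[
Y_j(s)\le\frac{\varrho+1}\varepsilon+4LM_R(s)+\delta\,\frac{\|T_{\gamma_j,s}x_j\|-\|x_j\|}{\gamma_j}.
\]
The last term is at most $4\delta M_0(s)$, so the functions $e^{Y_j}$ have an integrable majorant. There are two cases.

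If $x\notin D(s)$, then $\|T_{\gamma_j,s}x_j\|\to\|\Pi_sx\|<\|x\|$, and therefore $Y_j(s)\to-\infty$.

If $x\in D(s)$, then $p\in D(s)$. Use the competitor $(\tau_j,\Pi_sp_j)$ in the definition of $\Psi_0(t_j-\gamma_j,T_{\gamma_j,s}x_j)$. Since $Q^N(\tau_j,\Pi_sp_j)\le Q^N(\tau_j,p_j)$, Lemma~\ref{l:step}(b) yields
\[
\limsup_jY_j(s)\le\frac{h(p,s)-h(x,s)}\varepsilon-\frac{t-\tau}\varepsilon+4\delta M_0(s).
\]
In this case we also have $h(p,s)-h(x,s)\le2\varrho M_{R+\varrho}(s)$.

By the reverse Fatou lemma and Lemma~\ref{l:key}, $\limsup_j\int e^{Y_j}d\mu$ is at most the left side of~\eqref{eq:delta}. This is a contradiction, and~\eqref{eq:super} holds.

\emph{Step 3: the upper bound.} Put $t_k=(n-k)\gamma$, and let $m$ be the first $k\ge0$ with $t_k<2\varrho$. Iterating~\eqref{eq:super},
\[
\bE\big[e^{\Psi(t_m,x_m)/\gamma};\ x_0,\dots,x_m\in B_R\big]\le e^{\Psi(n\gamma,a)/\gamma+\eta m}.
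\]
The function $Q(0,\cdot)$ is $L$-Lipschitz, dominates $\varphi$, and does not increase under any $\Pi_s$. By Lemma~\ref{l:step}(a), on $E$,
\[
\varphi(x_n)\le Q(0,x_m)+4L\gamma\sum_{m<k\le n}M_R(\xi_k).
\]
The sum has at most $2\varrho/\gamma$ terms and is independent of $x_0,\dots,x_m$. With~\eqref{eq:end}, we get
\[
\gamma\log\bE\big[e^{\varphi(x_n)/\gamma};E\big]\le\Psi_0(n\gamma,a)+\eta(\|a\|+n\gamma)+\varrho\Big(L+3N+2\log\int e^{4LM_R}d\mu\Big).
\]
The event $E^c$ contributes at most $e^{-b/\gamma}\le e^{Q(t_\star,a)/\gamma}$ to the expectation. Let $\gamma\to0$, then $\eta\to0$, then $\varepsilon\to0$, and finally $N\to\infty$. This gives $\limsup U_\gamma(n,a)\le Q(t_\star,a)$.

\emph{Step 4: a law of large numbers.} Let $\nu\in\cN$, $p_0\in D_\nu$, $p(t)=\Phi_t^\nu p_0$ and $\gamma m_\gamma\to\tau$. We show that if the samples are i.i.d.\ with law $\nu$, then $x^{\gamma,p_0}_{m_\gamma}\to p(\tau)$ in probability.

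Choose $R$ such that $p([0,\tau+2])\subset B_R$ and such that the first $m_\gamma$ iterates stay in $B_R$ with probability tending to one. This is possible by Lemma~\ref{l:step}(a). We claim that, uniformly in $x\in B_R$ and $t\in[0,\tau+1]$,
\begin{equation}
\label{eq:lln}
\int\|T_{\gamma,s}x-p(t+\gamma)\|^2\,\nu(ds)\le\|x-p(t)\|^2+o(\gamma).
\end{equation}
Consider sequences $\gamma_j\to0$, $x_j\to x$ and $t_j\to t$, and put $p_j=p(t_j+\gamma_j)$ and $p=p(t)$. After extraction, the bounded sequence $(p(t_j)-p_j)/\gamma_j$ has a limit $w$. Averaging~\eqref{eq:evi} over $[t_j,t_j+\gamma_j]$ shows that $w\in\partial H_\nu(p)$. Moreover,
\[
\frac{\|x_j-p_j\|^2-\|x_j-p(t_j)\|^2}{2\gamma_j}\to\ps{w,x-p}.
\]
For $\nu$-almost every $s$, the points $p_j$ and $p$ lie in $D(s)$, and
\[
\limsup_j\frac{\|T_{\gamma_j,s}x_j-p_j\|^2-\|x_j-p_j\|^2}{2\gamma_j}\le h(p,s)-h(x,s).
\]
This is Lemma~\ref{l:step}(b) if $x\in D(s)$. Otherwise both sides equal $-\infty$, since $\|\Pi_sx-p\|<\|x-p\|$. By Lemma~\ref{l:step}(a), the quotient is at most $8RM_R+8M_R^2$ for $\gamma_j\le1$, and this function is $\nu$-integrable. The reverse Fatou lemma and the inequality $H_\nu(p)-H_\nu(x)+\ps{w,x-p}\le0$ now prove~\eqref{eq:lln}. Summing~\eqref{eq:lln} up to the minimum of $m_\gamma$ and the exit time from $B_R$ gives the announced convergence.

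\emph{Step 5: the lower bound.} Let $t_\star>0$, and fix a scenario of duration $t_\star$ and cost $c$ from $a$ to $y$. It suffices to show that for every $\rho>0$,
\begin{equation}
\label{eq:low}
\liminf_{\gamma\to0}\gamma\log\bP(\|x_n-y\|<\rho)\ge-c .
\end{equation}
We assign a block of consecutive samples to each move. For a move from $p$ to $p'$, we require that the block send $p$ close to $p'$. These events are independent, and their errors add up because the maps are nonexpansive.

A jump is approximated by a finite composition of elements of $\cP$, and we use one sample for each of them. For $P\in\cP$, $p\in\sX$ and $\rho'>0$, Lemma~\ref{l:step}(a) and the definition of the support give
\[
\liminf_{\gamma\to0}\mu\{s:\|T_{\gamma,s}p-Pp\|<\rho'\}\ge\mu\{s:\|\Pi_sp-Pp\|<\rho'\}>0 .
\]
The jumps thus use a fixed number of samples and have a probability bounded away from zero.

Share the remaining samples among the flows, a flow $(\nu,\tau)$ receiving $m_\gamma\sim\tau/\gamma$ of them. By Step~4, the required event has $\nu^{\otimes m_\gamma}$-probability tending to one. By the law of large numbers for $\log(d\nu/d\mu)$ under $\nu$, its $\mu^{\otimes m_\gamma}$-probability is at least $\exp(-m_\gamma(K(\nu)+o(1)))$. Multiplying these bounds gives~\eqref{eq:low}.
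\end{proof}

The function $I_t(a,\cdot)$ has compact sublevel sets by Lemma~\ref{l:scen}(b). For such a rate function, the passage from bounded Lipschitz test functions to sets is standard~\cite[Sec.~1.2]{de}. One takes
\begin{equation}
\label{eq:test}
\varphi=-N\min(d(\cdot,A),1)\qquad\text{and}\qquad\varphi=-N\min(\|\cdot-y\|/\rho,1),
\end{equation}
where $y+B_\rho\subset A$, and lets $N\to\infty$. The first choice satisfies $\mathbf 1_A\le e^{\varphi/\gamma}$ and gives the upper bound. The second satisfies $e^{\varphi/\gamma}\le\mathbf 1_A+e^{-N/\gamma}$ and gives the lower bound. This proves Theorem~\ref{th:main}(a).

\subsection{Stability}

Assumption~\ref{a:coer} is now added, so that $\cZ$ is a nonempty compact convex subset of $\cD$. We shall use the following observation twice. Let $\theta_j:\Xi\to(-\infty,+\infty]$ be measurable, with $\theta_j\ge-4M_R$ for some $R$, and let $\lambda_j\in(0,1]$ tend to $0$. Then
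\begin{equation}
\label{eq:fatou}
\int e^{-\lambda_j\theta_j}d\mu\ge1-\lambda_j^2\ \text{ for all }j\quad\Longrightarrow\quad\int\liminf_j\theta_j\,d\mu\le0 .
\end{equation}
This is Fatou's lemma for the functions $(1-e^{-\lambda_j\theta_j})/\lambda_j$. They are bounded below by $1-e^{4M_R}$, and their lower limit is at least $\liminf_j\theta_j$.

\begin{lemma}
\label{l:tight}
There are $\lambda,R_0,\gamma_0,C>0$ and $\kappa\in(0,1)$ such that, for all $\gamma\le\gamma_0$ and all $a$, $n$, $R$,
\[
\bP(\|x_n^{\gamma,a}\|>R)\le\kappa^ne^{\lambda(\|a\|-R)/\gamma}+Ce^{\lambda(R_0-R)/\gamma}.
\]
\end{lemma}

\begin{proof}
Let $\theta_{\gamma,x}(s)=(\|x\|-\|T_{\gamma,s}x\|)/\gamma\ge-4M_0(s)$. There is $\lambda>0$ with
\[
\limsup_{\gamma\to0,\ \|x\|\to\infty}\int e^{-\lambda\theta_{\gamma,x}}\,d\mu<1 .
\]
Otherwise, \eqref{eq:fatou} and Lemma~\ref{l:step}(c) would produce a unit vector $e$ with $H_\mu(\rho e)\le0$ for all $\rho>0$, contrary to coercivity. So the integral is at most some $\kappa<1$ for $\gamma\le\gamma_0$ and $\|x\|\ge R_0$. For $\gamma\le\gamma_0$ and every $x$, it follows that
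\[
\int e^{\lambda\|T_{\gamma,s}x\|/\gamma}\mu(ds)\le\kappa e^{\lambda\|x\|/\gamma}+e^{\lambda R_0/\gamma}\int e^{4\lambda M_0}d\mu .
\]
Iterate this bound and apply Markov's inequality.
\end{proof}

\begin{lemma}
\label{l:return}
For each $\rho>0$ there are $\lambda,\kappa>0$ with the following property. If a scenario from $x$ to $y$ has cost $c$ and spends a time $t_\rho$ at distance more than $\rho$ from $\cZ$, then
\[
\lambda\,(d(y,\cZ)-\rho)_++\kappa\, t_\rho\le\lambda\, d(x,\cZ)+c .
\]
\end{lemma}

\begin{proof}
Let $\cZ\subset B_R$. For $d(p,\cZ)\ge\rho$, let $q$ be the projection of $p$ onto $\cZ$, and put
\[
\theta_p(s)=\frac{h(p,s)-h(q,s)}{\|p-q\|}\ge-2M_R(s).
\]
There are $\lambda,\kappa>0$ such that $\int e^{-\lambda\theta_p}d\mu\le e^{-\kappa}$ for all these $p$. If not, the hypothesis of~\eqref{eq:fatou} holds for some $\theta_{p_j}$, and we may assume that $p_j\to p$, or that $\|p_j\|\to\infty$ and $p_j/\|p_j\|\to e$. In the first case $\liminf_j\theta_{p_j}\ge\theta_p$, whose integral is positive since $p\notin\cZ$. In the second case, convexity gives $\liminf_j\theta_{p_j}\ge h(\rho'e,\cdot)/\rho'$ for every $\rho'>0$, whose integral is positive for large $\rho'$. Both cases contradict~\eqref{eq:fatou}.

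Jumps fix $\cZ$ pointwise, so they do not increase $d(\cdot,\cZ)$. Along a flow, \eqref{eq:evi} and~\eqref{eq:ent} give, at almost every time when $d(p,\cZ)>\rho$,
\[
\lambda\frac d{dt}d(p,\cZ)\le-\lambda\int\theta_p\,d\nu\le K(\nu)-\kappa .
\]
At almost every other time, $(d(p,\cZ)-\rho)_+$ has derivative zero. It remains to integrate.
\end{proof}

Lemma~\ref{l:return} implies $V\ge\lambda(d(\cdot,\cZ)-\rho)_+$. Hence $V$ has compact sublevel sets and vanishes exactly on $\cZ$.

\subsection{Long run behavior}

Put $\Lambda=\sup(\varphi-V)=\sup\{Q(t,q):t\ge0,\ q\in\cZ\}$.

\begin{lemma}
\label{l:limit}
Under Assumptions~\ref{a:feas}--\ref{a:coer}, $\limsup_{t\to\infty}Q(t,x)\le\Lambda$. Under Assumptions~\ref{a:feas}--\ref{a:id}, $Q(t,x)\to\Lambda$. Both statements are uniform for $x$ in bounded sets.
\end{lemma}

\begin{proof}
Uniformity follows from the Lipschitz property. By Lemma~\ref{l:return}, for large $t$, every scenario from $x$ of duration $t$ and cost at most $2b$ visits a point $p$ with $d(p,\cZ)\le\rho$. Its value is then at most $Q(t',p)\le\Lambda+L\rho$, where $t'$ is the remaining duration. This proves the first statement.

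The function $W(x)=\liminf_{t\to\infty}Q(t,x)$ is bounded and Lipschitz. It is excessive when viewed as constant in time. Fix $q\in\cZ$ and $\varepsilon>0$, and let $p$ minimize $W+\|\cdot-q\|^2/(2\varepsilon)$. Lemma~\ref{l:key}, with $t=\tau=1$, shows that $p\in\cD$ and that $\psi=(h(p,\cdot)-h(q,\cdot))/\varepsilon$ satisfies $\int e^\psi d\mu\le1$. On the other hand, $\int\psi\,d\mu\ge0$ since $q$ is a minimizer. Thus $\int(e^\psi-1-\psi)\,d\mu\le0$, which forces $\psi=0$ almost surely. It follows that $p\in\cZ$, and $p=q$ by Assumption~\ref{a:id}.

We have shown that $W(x)+\|x-q\|^2/(2\varepsilon)\ge W(q)$ for all $x$ and $\varepsilon$. So $W(x)\ge W(q)$. A scenario can wait at $q$ at no cost, hence $W(q)=\sup_tQ(t,q)$. Taking the supremum over $q\in\cZ$ gives $W\ge\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Let $m=\lfloor t/\gamma\rfloor$ and $n\ge m$. The Markov property gives
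\begin{equation}
\label{eq:markov}
e^{\inf_{B_R}U_\gamma(m,\cdot)/\gamma}\,\bP(x^\gamma_{n-m}\in B_R)\le\bE\, e^{\varphi(x_n^\gamma)/\gamma}\le e^{\sup_{B_R}U_\gamma(m,\cdot)/\gamma}+e^{b/\gamma}\,\bP(x^\gamma_{n-m}\notin B_R).
\end{equation}
Condition on the initial point, and use Lemma~\ref{l:tight} with the reverse Fatou lemma. For $R$ large and $\gamma$ small, this gives $\limsup_n\bP(x_n^\gamma\notin B_R)\le e^{-2b/\gamma}$, whatever the initial law. In~\eqref{eq:markov}, let $n\to\infty$, apply $\gamma\log$, let $\gamma\to0$ using Proposition~\ref{p:lap}, and let $t\to\infty$ using Lemma~\ref{l:limit}. Since $\Lambda\ge-b$, we obtain
\[
\limsup_{\gamma\to0}\gamma\log\limsup_n\bE\, e^{\varphi(x_n^\gamma)/\gamma}\le\Lambda .
\]
Under Assumption~\ref{a:id} we also obtain the reverse inequality for the lower limits. The test functions~\eqref{eq:test} conclude the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
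For $x_0=a\in\cZ$, the last display holds with $\sup_n$ in place of $\limsup_n$. For $n\ge m$, this follows from~\eqref{eq:markov}, because Lemma~\ref{l:tight} is uniform in $n$. Along any sequence $n_\gamma<m$ with $\gamma n_\gamma\to t'$, Proposition~\ref{p:lap} gives $\limsup U_\gamma(n_\gamma,a)\le Q(t',a)\le\Lambda$. Therefore
\[
\limsup_{\gamma\to0}\gamma\log\sup_n\bP(x_n^{\gamma,a}\in A)\le-\inf_{\cl A}V,
\]
and a union bound over $n\le e^{v/\gamma}$ proves the first claim.

For the second claim, pick $y\in\inter A$ and $v_1,v_2$ with $V(y)<v_1<v_2<v$. By Lemma~\ref{l:tight}, choose $R$ with $\sup_n\bP(x_n^{\gamma,a}\notin B_R)\le e^{-v/\gamma}$ for small $\gamma$. Take the second function in~\eqref{eq:test}, with $N>v$, so that $\Lambda>-v_1$. Lemma~\ref{l:limit} and Proposition~\ref{p:lap} provide $t$ such that, for $m=\lfloor t/\gamma\rfloor$ and small $\gamma$,
\[
\inf_{x\in B_R}\bP(x_m^{\gamma,x}\in A)\ge e^{-v_1/\gamma}.
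\]
With $k=\lceil e^{v_2/\gamma}\rceil$, the Markov property gives
\[
\bP(\tau_A>km)\le(1-e^{-v_1/\gamma})^k+ke^{-v/\gamma}\to0 .
\]
Finally, $km\le e^{v/\gamma}$ for small $\gamma$.
\end{proof}

\subsection{The nonasymptotic formula}

\begin{proof}[Proof of Theorem~\ref{th:quant}]
We first compare the iterates with a possibly random scenario $p(\cdot)$ from $a$. Suppose that the laws used by the scenario during $[(k-1)\gamma,k\gamma]$ are determined by $\xi_1,\dots,\xi_{k-1}$. Suppose also that their time average $\nu_k$ is the conditional law of $\xi_k$ given these variables. Denote the corresponding expectation by $\tilde\bE$, and put $p_k=p(k\gamma)$ and $e_k=x_k-p_k$. We claim that
\begin{equation}
\label{eq:couple}
\tilde\bE\max_{k\le n}\|e_k\|\le13M\sqrt{\gamma t}.
\end{equation}

We have $x_k=x_{k-1}-\gamma w_k$, where $w_k$ is the sum of a subgradient of $f(\cdot,\xi_k)$ at $y_k$ and one of $g(\cdot,\xi_k)$ at $z_k$. Since $\|y_k-x_{k-1}\|\le\gamma M$ and $\|z_k-x_{k-1}\|\le3\gamma M$,
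\[
\ps{w_k,e_{k-1}}\ge h(x_{k-1},\xi_k)-h(p_{k-1},\xi_k)-8\gamma M^2 .
\]
Write likewise $p_k=p_{k-1}-\gamma\bar w_k$. The functions $H_\nu$ and the path $p(\cdot)$ are $2M$-Lipschitz. Averaging~\eqref{eq:evi} over the step, with $q=x_{k-1}$, gives
\[
-\ps{\bar w_k,e_{k-1}}\ge H_{\nu_k}(p_{k-1})-H_{\nu_k}(x_{k-1})-4\gamma M^2 .
\]
Add the two inequalities and take the conditional expectation. The function values cancel. As $\|w_k-\bar w_k\|\le4M$, we find
\[
\tilde\bE\big[\|e_k\|^2\mid\xi_1,\dots,\xi_{k-1}\big]\le\|e_{k-1}\|^2+40\gamma^2M^2 .
\]
Thus $\|e_k\|^2+40\gamma^2M^2(n-k)$ is a nonnegative supermartingale with initial value $\sigma^2=40M^2\gamma t$. By the maximal inequality, $\max_k\|e_k\|$ exceeds $\rho$ with probability at most $\min(1,\sigma^2/\rho^2)$. Its mean is therefore at most $2\sigma$, which proves~\eqref{eq:couple}.

Given a deterministic scenario, draw the $\xi_k$ independently with laws $\nu_k$. By convexity, $\gamma\sum_kK(\nu_k)$ is at most the cost. The entropy inequality on $\Xi^n$ and~\eqref{eq:couple} give
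\[
\gamma\log\bE\, e^{\varphi/\gamma}\ge\tilde\bE\varphi(x_1,\dots,x_n)-\gamma\sum_kK(\nu_k)\ge\varphi(p_1,\dots,p_n)-\text{cost}-13LM\sqrt{\gamma t}.
\]

Conversely, give $(\xi_1,\dots,\xi_n)$ the law whose density with respect to $\mu^{\otimes n}$ is proportional to $e^{\varphi(x_1,\dots,x_n)/\gamma}$. The iterates are bounded, so this density is bounded above and away from zero. The successive conditional laws $\nu_k$ therefore belong to $\cN$. The chain rule for the relative entropy gives
\[
\gamma\log\bE\, e^{\varphi/\gamma}=\tilde\bE\Big[\varphi(x_1,\dots,x_n)-\gamma\sum_kK(\nu_k)\Big].
\]
Let $p(\cdot)$ be the random scenario made of the flows $(\nu_k,\gamma)$. By~\eqref{eq:couple}, replacing each $x_k$ by $p_k$ changes the right side by at most $13LM\sqrt{\gamma t}$. After this replacement, the bracket is bounded by the supremum in the theorem, for every realization.

For the last assertion, take $\sX=\bR^d$, $\xi$ uniform on $\{1,\dots,d\}$, $f(x,s)=-x^{(s)}$ (minus the $s$-th coordinate), $g=0$, $a=0$ and $\varphi=\|x_n\|$. Then $L=M=1$, and $\|x_n\|\ge\gamma\sqrt n=\sqrt{\gamma t}$ surely. A flow with law $\nu$ has speed at most $(\max_i\nu\{i\})^{1/2}$. By~\eqref{eq:ent} with $\psi=\mathbf 1_{\{i\}}\log d$, we have $\nu\{i\}\log d\le K(\nu)+\log2$. The supremum in the theorem is thus at most
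\[
t\,\sup_{K\ge0}\Big\{\sqrt{(K+\log2)/\log d}-K\Big\},
\]
which tends to $0$ as $d\to\infty$.
\end{proof}

This proof uses only $\|w_k\|\le2M$ and the lower bound on $\ps{w_k,e_{k-1}}$. Theorem~\ref{th:quant} therefore also holds for the stochastic subgradient algorithm, where $w_k$ is a measurable selection of $\partial h(x_{k-1},\xi_k)$.

\section{Application to structured regularization}
\label{sec:app}

The application considered in~\cite{sbh} is the support vector machine with an overlapping group lasso penalty. Let $S_1,\dots,S_m$ be groups of indices that cover $\{1,\dots,d\}$, and let $G(x)=\sum_j\|x_{S_j}\|$. A sample $\xi=(\zeta,\eta,j)$ consists of a feature vector, a label $\eta=\pm1$, and an independent uniform group index. We set
\[
f(x,\xi)=\max(0,1-\eta\ps{\zeta,x}),\qquad g(x,\xi)=m\|x_{S_j}\| .
\]
The hinge loss is not differentiable, so the convergence theorem of~\cite{sbh} does not cover this example. Assumptions~\ref{a:feas}--\ref{a:coer} hold as soon as $\|\zeta\|$ has all exponential moments. We assume this, and also that the minimizer is unique.

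The experiments of~\cite{sbh} compare this algorithm with a variant that computes $\prox_{\gamma G}$ exactly. Theorem~\ref{th:main} applies to both. Let $V$ and $V^{\rm ex}$ be their respective rate functions. Then
\[
V\le V^{\rm ex},
\]
because a scenario for the exact variant is a scenario for the sampled one in which the law of $j$ is left unchanged. The sampled algorithm has further ways to fail. For instance, $k<m$ given groups can be ignored at a cost of only $\log\frac m{m-k}$ per unit of time, however small the noise in the data. The resulting loss can be computed in an example by means of the following formula.

\begin{proposition}
\label{p:1d}
Let Assumptions~\ref{a:feas}--\ref{a:coer} hold, with $\sX=\bR$ and $\cZ=\{0\}$. Let $h'(y,s)$ be the right derivative of $h(\cdot,s)$, set to $+\infty$ if $y\ge\sup D(s)$. Then, for $x>0$,
\[
V(x)=\int_0^x\theta(y)\,dy,\qquad\theta(y)=\sup\Big\{\theta>0:\int e^{-\theta h'(y,s)}\mu(ds)\le1\Big\}.
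\]
\end{proposition}

\begin{proof}
For $y>0$ we have $\int h'(y,\cdot)\,d\mu>0$, so $\theta(y)>0$ by~\eqref{eq:fatou}. The function $\theta(\cdot)$ is nondecreasing. By convexity and Fatou's lemma, the defining inequality holds for every finite $\theta\in(0,\theta(y)]$.

Put $\theta_N=\min(\theta,N)$. Jumps do not increase $p_+$. When a flow moves to the right at $p>0$, its speed is $-\int h'(p,\cdot)\,d\nu$, and~\eqref{eq:ent} gives $\theta_N(p)\,\dot p\le K(\nu)$. Hence $V(x)\ge\int_0^x\theta_N$ for every $N$.

Conversely, let $0\le y_0<y$ and $\theta>\theta(y)$. For large $N$, the function $e^{-\theta h'(y,\cdot)}\mathbf 1_{\{h'(y,\cdot)\ge-N\}}$ has an integral $Z>1$. Normalize it into the density of some $\nu\in\cN$, and put $w=-\int h'(y,\cdot)\,d\nu$. Then $0\le K(\nu)=\theta w-\log Z<\theta w$. The flow of $H_\nu$ crosses $[y_0,y]\subset D_\nu$ with speed at least $w$, hence at cost at most $\theta(y-y_0)$. Riemann sums give $V(x')\le\int_0^{x'}\theta$ whenever $\theta(x')<\infty$. If $\int_0^x\theta<\infty$, this applies to every $x'<x$, and we conclude by lower semicontinuity.
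\end{proof}

Suppose now that $\zeta$ is the first basis vector $e_1$, that the label is uniform, and that the index $1$ belongs to $k$ groups, with $1\le k<m$. The minimizer is $0$. Every $H_\nu$ is invariant under the reflection that fixes $e_1$ and reverses its orthogonal complement. The scenarios from $0$ therefore stay on the axis $\bR e_1$, where Proposition~\ref{p:1d} applies. It gives $V(ye_1)=\theta|y|$ for $|y|\le1$, where $\theta$ is the positive root of
\[
\Big(1-\frac km+\frac km\,e^{-m\theta}\Big)\cosh\theta=1 .
\]
For the exact variant, the left side is replaced by $e^{-k\theta}\cosh\theta$, which is less than $1$ for all $\theta>0$. So $V^{\rm ex}=+\infty$ outside the origin.

In this example, for $0<\varepsilon<1$, deviations of size $\varepsilon$ are superexponentially rare when $\prox_{\gamma G}$ is computed. When the groups are sampled,
\[
\mathsf p_\gamma(\varepsilon)=\exp\Big(-\frac{\theta\varepsilon+o(1)}\gamma\Big),\qquad0<\theta\le\sqrt{\frac{2k}{m-k}},
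\]
where the bound on $\theta$ follows from $\cosh\theta\le m/(m-k)$. The cheaper iterations are thus paid for by an exponent that vanishes as the number of groups grows with $k$ fixed.

\end{document}
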